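# Size-Free Ergodicity and Influencer-Induced Metastability of Stochastic Popularity Dynamics with Quality Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how long popularity dynamics on a social network can remember their initial condition. In the model of Ravazzi, Frasca, and Cocca, $n$ users engage at random with $m$ channels, driven by imitation, by exposure proportional to popularity, and by content quality. Fix the channels and their qualities, and suppose that every user gives quality a weight of at least $\gamma>0$. The known bound on the mixing time is of order $\gamma^{-nm}$. We prove the bound $C\gamma^{-1}\log n+\exp(C\gamma^{-1}\log^2(2/\gamma))$ on every directed network, and show that popularity shares forget their initial condition in a time independent of $n$. For small $\gamma$ and $n\ge\gamma^{-6}$, the bound is attained in the worst case, up to constants and the squared logarithm in the exponent. A single influencer produces the exponential term. On a large network in which a small fraction of users follow one member of a well-mixed public, and for suitably small popularity and quality weights, any channel can hold almost all popularity for a time $e^{c/\gamma}$. In the long run on this network the best channel, if unique, takes almost all popularity, although the deterministic model predicts shares proportional to quality.

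## 1. Introduction

Online platforms show users what other users have liked. Experiments on cultural markets indicate that this feedback makes success more unequal and less predictable [3], and simulations indicate that it can either help or hinder good content [4]. Social ties also affect how much a recommender distorts a market [5]. Two basic questions are how long an early advantage can last, and whether quality eventually prevails.

Cocca, Frasca, and Ravazzi [2] combined social influence, popularity feedback, and quality in a deterministic model. In [1], the same authors made individual engagement random. They proved that the resulting Markov chain is ergodic when users give quality a positive weight $\gamma$, and that it locks in on monopoly states as $\gamma\to0$ with the population fixed.

These results leave three questions open for large populations. First, the mixing bound of [1] is exponential in the number of users. Without popularity feedback, each channel is a noisy voter model, and such models mix in logarithmic time on every graph [6, 7]. Feedback destroys the linearity behind this fact, and might lock in a leader for a time that grows rapidly with $n$. Second, the monopoly states of [1] are left after a time of order $1/(n\gamma)$, so they do not explain persistent dominance when $n\gg1/\gamma$. Third, ergodicity does not say which channel is popular in the long run.

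This paper addresses these questions for the model of [1], recalled in Section 2. In Section 3 we show that, on every network, two copies of the dynamics with the same noise approach each other exponentially fast, after a delay whose tail bound does not depend on $n$. In Section 4 we show that this delay can be exponential in $1/\gamma$ at every sufficiently large population size. One influencer suffices, and the same influencer makes the market select the best channel. Section 5 concludes, and the proofs are in the Appendix.

The effect in Section 4 is a form of noise-induced selection, known in population genetics [8, 9]. It also recalls the graphs that amplify selection in [10]. Its proof follows the approach of Freidlin and Wentzell [11] and Ellison's comparison of exit and entry costs [12]. The upper bound uses the genealogical representation of voter models, as in [7], and the Harris and Efron–Stein inequalities [13, 14]. Its summation over scales was suggested by Spitzer's identity [15].

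## 2. Stochastic modeling of popularity dynamics

Let $\mathcal V$ be a set of $n$ users and $\mathcal C=\{1,\dots,m\}$ a set of $m\ge2$ channels. The influence network is a row-stochastic matrix $P$, with no connectivity assumption. Channel $i$ has quality $q^{(i)}\in(0,1)$, and $Q=\sum_iq^{(i)}$. We write $|\cdot|$ for the sum of the absolute values of the entries of an array.

The state $Y(t)\in\{0,1\}^{\mathcal V\times\mathcal C}$ records which users engage with which channels. Popularity is $\Pi^{(i)}(t)=\sum_vY_v^{(i)}(t)/|Y(t)|$, with $\Pi^{(i)}(t)=1/m$ if $Y(t)=0$. Attention and engagement evolve by

$$
X_v^{(i)}(t+1)=\alpha_v\sum_wP_{vw}Y_w^{(i)}(t)+\beta_v\Pi^{(i)}(t)+\gamma_vq^{(i)},\qquad
Y_v^{(i)}(t+1)=\mathbf 1\{U_v^{(i)}(t+1)\le X_v^{(i)}(t+1)\}. \tag{1}
$$

The variables $U_v^{(i)}(t)$ are independent and uniform on $[0,1]$. The weights satisfy $\alpha_v,\beta_v\ge0$, $\gamma_v>0$, and $\alpha_v+\beta_v+\gamma_v=1$. Set $g=\min\{1,Q\}\min_v\gamma_v$, so that

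$$
\alpha_v+\beta_v\le1-g,\qquad \sum_i\gamma_vq^{(i)}\ge g\qquad\text{for all }v. \tag{2}
$$

All transition probabilities are positive, so there is a unique invariant distribution $\nu$. The mixing time $\tau_{\rm mix}(\varepsilon)$ is the first time at which the law of $Y(t)$ is within total variation distance $\varepsilon$ of $\nu$ from every initial state. In the monopoly state $z^{\star,i}$, every user engages with channel $i$ only.

The deterministic counterpart replaces $Y$ by $X$. At an equilibrium, the average attention to channel $i$ is $k_1\Pi^{(i)}+k_2q^{(i)}$, where $k_1\ge0$ and $k_2>0$ do not depend on $i$. Normalizing gives $\Pi^{(i)}=q^{(i)}/Q$ on every network.

## 3. Ergodic behavior on arbitrary networks

Let $Y$ and $Y'$ solve (1) with the same uniform variables and possibly different initial states. Define

$$
D(t)=\tfrac1n|Y(t)-Y'(t)|+\tfrac12|\Pi(t)-\Pi'(t)|.
$$

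**Theorem 1 (Size-free synchronization).** *There is an absolute constant $C\ge1$ such that, with*

$$
K=\exp\Big(\frac Cg\log^2\frac{4m}g\Big),
$$

*the following holds for every $n$, every influence matrix, all weights as above, all initial states, and every $s\ge0$:*

$$
\mathbb P\big(D(t)\le e^{-g(t-s)/10}\ \text{ for all }t\ge0\big)\ge1-2e^{-s/K}.
$$

**Corollary 1 (Mixing time and time averages).** *On every network, for $\varepsilon\in(0,1)$,*

$$
\tau_{\rm mix}(\varepsilon)\le\frac{10}g\log n+K\log\frac2\varepsilon+1.
$$

*Moreover, for every initial state, every channel $i$, and every $T\ge1$,*

$$
\mathbb E\Big(\frac1T\sum_{t=0}^{T-1}\Pi^{(i)}(t)-\mathbb E_\nu\Pi^{(i)}\Big)^2\le\frac{60K}T .
$$

No smallness condition is imposed on the popularity feedback. The difficulty is that normalization can amplify the disagreement between two copies, and a network can create noise at many different scales. The proof reduces contraction to three one-sided constraints, which are positively correlated. It then shows that the cost of enforcing them telescopes across scales.

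**Remark 1 (Time-varying quality and exploration).** The proof of Theorem 1 uses the inputs $\gamma_vq^{(i)}\in[0,\gamma_v]$ only through (2). It therefore allows qualities that depend deterministically on the user and on time, provided (2) always holds. It also covers the exploration rule of [1], which replaces $\Pi$ by $(1-\eta)\Pi+\eta d$ for a probability vector $d$. In that case one can take $g=\min_v(\gamma_v\min\{1,Q\}+\eta\beta_v)$.

## 4. Metastable behavior induced by an influencer

### 4.1 Lock-in and selection of the best channel

For $a\in(0,1)$, the *influencer network* has $\lfloor an/(1+a)\rfloor$ *followers*. The remaining users form the *public*. Each member of the public gives equal weight to all members of the public. Each follower gives weight one to a fixed member $o$ of the public, the *influencer*. All users have the same weights $\alpha,\beta,\gamma$, so the influencer knows no more about quality than anyone else.

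**Theorem 2 (Exponential lock-in and quality selection).** *Fix $q\in(0,1)^m$ and $\delta\in(0,1/10)$. There exist $a\in(0,\delta)$, $\kappa\in(0,1)$, and $\beta_0>0$, depending on $q$ and $\delta$, such that the following facts hold on the influencer network whenever $0<\beta\le\beta_0$, $\gamma=\kappa\beta$, and $n\ge\beta^{-6}$.*

*(i) For every channel $i$, if $Y(0)=z^{\star,i}$, then*

$$
\mathbb P\big(\Pi^{(i)}(t)\ge1-\delta\big)\ge1-\delta\qquad\text{for every }t\le(2-\delta)^{1/\beta}.
$$

*(ii) If $q^{(1)}>q^{(i)}$ for all $i\ne1$, then, from every initial state,*

$$
\mathbb P\big(\Pi^{(1)}(t)\ge1-\delta\big)\ge1-\delta\qquad\text{for every }t\ge2^{1/\beta}.
$$

*In particular, $\nu(\Pi^{(1)}\ge1-\delta)\ge1-\delta$.*

The followers copy the influencer's random reactions, so this noise survives as $n\to\infty$. Let $x$ denote the public's attention shares. Appendix C shows that normalization turns the noise into a drift: to leading order, the mean increment of $x_i$ is

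$$
a^2\beta\,x_i\Big(x_i-\sum_kx_k^2\Big)+\gamma\big(q^{(i)}-Qx_i\big).
$$

The first term favors the current leader and is absent from the deterministic model. When it dominates, a change of leader is a rare event. This event is exponentially more likely when the challenger is the best channel.

**Example 1.** Take 100 channels, one of quality $0.51$ and the others of quality $0.50$. The deterministic equilibrium gives the best channel about $1\%$ of the popularity. For suitable $a,\beta,\gamma$ and all large $n$, Theorem 2 gives it at least $99\%$, with stationary probability at least $0.99$.

### 4.2 Worst-case mixing time

Let $\tau^\star(n,\gamma)$ be the supremum of $\tau_{\rm mix}(1/4)$ over all networks on $n$ users and all weights with $\min_v\gamma_v\ge\gamma$.

**Corollary 2 (Both terms are necessary).** *Fix $q\in(0,1)^m$. There are $c,C,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $n\ge\gamma^{-6}$,*

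$$
c\Big(\frac{\log n}\gamma+e^{c/\gamma}\Big)\le\tau^\star(n,\gamma)\le C\,\frac{\log n}\gamma+\exp\Big(\frac C\gamma\log^2\frac1\gamma\Big).
$$

## 5. Concluding remarks

When every user gives quality a weight of at least $\gamma$, enlarging or rewiring the network cannot make the memory of popularity arbitrarily long. That memory can nevertheless be exponential in $1/\gamma$. On the influencer network, in the regime of Theorem 2, the mechanism that protects a poor incumbent also selects the best channel in the long run.

Some questions remain open. We do not know whether the factor $\log^2(1/\gamma)$ can be removed. Theorem 2 concerns one family of networks, and it would be useful to characterize all networks that select the best channel, and to decide whether any can do so quickly.

## Appendix

Auxiliary notation is local to each proof. Besides Hoeffding's inequality, we use three standard facts [14].

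- **Harris.** If $f_1,\dots,f_k$ are nonnegative nondecreasing functions of independent variables with values in totally ordered sets, then $\mathbb E\prod_jf_j\ge\prod_j\mathbb Ef_j$.
- **Efron–Stein.** If $F$ is a function of independent variables and $F^{(j)}$ is obtained by resampling the $j$th, then $\operatorname{Var}F\le\frac12\sum_j\mathbb E(F-F^{(j)})^2$.
- **Entropy inequality.** For any event $E$, $\mathbb P(E)\ge\exp\big(-(\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log2)/\tilde{\mathbb P}(E)\big)$.

### A. Proof of Theorem 1

Here $C$ denotes absolute constants. Set

$$
\ell=\log\frac{4m}g,\quad\lambda=\frac1{1+g/4},\quad G=\operatorname{diag}(\alpha_v)P,\quad u=\frac{\mathbf 1}n,\quad h^\top=\sum_{k\ge0}\lambda^{-2k}u^\top G^k .
$$

We have $1-g\le\lambda^4$ and $1-\lambda\ge g/5$. Hence $h\ge u$, $h^\top G\le\lambda^2h^\top$, and $h^\top\mathbf 1\le5/g$. Define

$$
\Delta=\tfrac12|\Pi-\Pi'|,\qquad d_v=\sum_i|Y_v^{(i)}-Y_v'^{(i)}|,\qquad\Phi=\Delta+h^\top d .
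$$

Then $D\le\Phi\le6m/g$. Once $\Phi=0$ the copies agree forever, so assume $\Phi(0)>0$. Put

$$
\omega_t=\frac{8\Phi(0)}g\lambda^t,\qquad\epsilon_0=\Delta(0),\qquad\epsilon_t=\frac{\omega_t}{1+\omega_t}\ \ (t\ge1),\qquad\sigma=\inf\{t:\Delta(t)>\epsilon_t\}.
$$

We first show that $\sigma$ is very large with a probability bounded below independently of the network. We then restart after each failure.

#### A.1 Three one-sided constraints

Let $\eta^+,\eta^-,\eta^\circ\in\{0,1\}^{\mathcal V\times\mathcal C}$ indicate the entries at which $(Y,Y')$ equals $(1,0)$, $(0,1)$, and $(1,1)$, respectively. Let $\bar\eta=\max\{|\eta^+|,|\eta^-|\}$. If $\bar\eta=0$ then $\Delta=0$, and otherwise

$$
\Delta\le\frac{\bar\eta}{|\eta^\circ|+\bar\eta}. \tag{3}
$$

This is trivial if $\eta^\circ=0$. If not, $1-\Delta=\sum_i\min\{\Pi^{(i)},\Pi'^{(i)}\}\ge|\eta^\circ|/\max\{|Y|,|Y'|\}$, which is (3).

We compare the three fields with controlled chains on $\{0,1\}^{\mathcal V\times\mathcal C}$. At time $s$, a control $c(s)\in[0,1]^m$ is chosen as a function of $s$ and the current state $\eta$. The next entries are then independent Bernoulli variables.

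- The two *disagreement chains* start from $\eta^\pm(0)$. Their parameters are $(G\eta^{(i)})_v+\beta_vc_i(s)$, and their controls satisfy $|c(s)|\le\epsilon_s$.
- The *agreement chain* starts from $\eta^\circ(0)$. Its parameters are $(G\eta^{(i)})_v+\beta_vc_i(s)+\gamma_vq^{(i)}$, and its controls satisfy $|c(s)|\ge1-\epsilon_s$.

Fix deterministic thresholds $\vartheta_t\ge0$. The *target* at time $t\ge1$ is $|\eta(t)|/n\le\vartheta_t\omega_t$ for a disagreement chain, and $|\eta(t)|/n\ge\vartheta_t$ for the agreement chain. Let $\pi_t$ be the largest probability of missing the target at time $t$, over the three chains and all controls. It depends on the thresholds only through $\vartheta_t$.

**Lemma 1.** *For every $T$, $\ \mathbb P(\sigma>T)\ge\prod_{t=1}^T(1-\pi_t)^3$.*

*Proof.* For $*\in\{+,-,\circ\}$ and $s\le t$, let $V_t^*(s,\eta)$ be the smallest probability, over controls, that the corresponding chain meets its target at time $t$ from state $\eta$ at time $s$. The Bernoulli parameters increase with $\eta$. By backward induction, $V_t^\pm$ is nonincreasing in $\eta$ and $V_t^\circ$ is nondecreasing. Evaluate these functions along the true coupled process:

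$$
\mathcal M_s=\prod_{t=1}^T\ \prod_{*}V_t^*\big(s\wedge t,\eta^*(s\wedge t)\big).
$$

If $\mathcal M_s>0$, the true fields have met all targets up to time $s$, so $\sigma>s$ by (3). The controls $(\Pi-\Pi')^+$, $(\Pi'-\Pi)^+$, and $\Pi\wedge\Pi'$ are then admissible at time $s$.

Given the past, the fields $\eta^+,\eta^-,\eta^\circ$ at time $s+1$ have product laws with parameters $(X-X')^+$, $(X'-X)^+$, and $X\wedge X'$. The first two are at most, and the third at least, the parameters of the chains with these controls. By monotonicity, the conditional mean of each factor at time $s+1$ is at least its value at time $s$.

Given the past, the pairs $(Y_v^{(i)},Y_v'^{(i)})(s+1)$ are independent. For each pair, at most one of the two kinds of disagreement is possible. Order its possible values by

$$
\text{disagreement}<(0,0)<(1,1).
$$

Every factor of $\mathcal M_{s+1}$ is nondecreasing in this order. By the Harris inequality, $\mathcal M$ is a submartingale. Thus $\mathbb P(\sigma>T)\ge\mathbb E\mathcal M_T\ge\mathcal M_0\ge\prod_t(1-\pi_t)^3$. ∎

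#### A.2 Genealogy of the controlled chains

Give each site $(v,i,s)$, $s\ge1$, an independent *mark*, which determines its value as follows.

| Mark | Probability | Value of the site |
|---|---|---|
| user $w$ | $G_{vw}$ | the value of $(w,i,s-1)$ |
| platform | $\beta_v$ | a fresh Bernoulli variable with parameter $c_i(s-1)$ |
| quality | $\gamma_vq^{(i)}$ | $1$ in the agreement chain, $0$ in the others |
| null | the remainder | $0$ |

Fix $t$. For $0\le k<t$, let $N^k_{v,i}$ be the fraction of users $v'$ such that following user marks backward from $(v',i,t)$ leads to $(v,i,t-k)$. This variable depends only on marks after time $t-k$. Its law does not depend on $i$ or $t$, its mean is $(u^\top G^k)_v$, and $N^0_{v,i}=1/n$.

For $r>0$ let $\phi_r(x)=rx/(r+x)$, and let $\phi_\infty(x)=x$. These functions are increasing and subadditive, with $\phi_r(x)\le\min\{r,x\}$. Set

$$
p_k(r)=\sum_v\mathbb E\phi_r(N^k_{v,i}),\qquad b_k(r)=\sum_v\beta_v\mathbb E\phi_r(N^k_{v,i}).
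$$

Subadditivity gives $p_{k+1}\le\sum_v\alpha_v\mathbb E\phi_r(N^k_{v,i})$, so $p_{k+1}+b_k\le(1-g)p_k$. Consequently,

$$
p_k\le\lambda^{4k},\qquad b_k\le\lambda^{4k+4},\qquad\sum_{k\ge j}b_k\le p_j,\qquad\sum_{k\ge j}p_k\le p_j/g. \tag{4}
$$

Let $F_{i,k}$ be the sum of $\phi_r(N^k_{v,i})$ over those $v$ for which $(v,i,t-k)$ has a platform mark. Define $F'_{i,k}$ in the same way with quality marks. Then $\mathbb EF_{i,k}=b_k$, and $\sum_i\mathbb EF'_{i,k}\ge gp_k$ by (2). Finally, let

$$
\mathcal E_r=\sum_i\sum_{k<t}\lambda^{-k-1}\big(|F_{i,k}-\mathbb EF_{i,k}|+|F'_{i,k}-\mathbb EF'_{i,k}|\big).
$$

**Lemma 2.** *For every $t\ge1$ and $0<r\le\infty$,*

$$
\sum_{k<t}(\lambda^{-k-1}-1)b_k\le\frac g3\sum_{k<t}p_k,\qquad\mathbb E\mathcal E_r\le Cm\,r^{1/4}g^{-2}.
$$

*Proof.* Let $S=\sum_{j<t}\lambda^{-j}p_j$. The identity $\lambda^{-k}-1=\frac g4\sum_{j<k}\lambda^{-j}$ and (4) bound the first sum by $gS/4$. They also give $S-\sum_{k<t}p_k\le S/4$. This proves the first inequality.

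For $j<k$, changing the mark at $(v,i,t-j)$ removes the mass $N^j_{v,i}$ from at most one site at time $t-k$ and adds it to at most one. For $j=k$, it can only include or exclude one term. In both cases $F_{i,k}$ changes by at most $\phi_r(N^j_{v,i})$. Efron–Stein gives $\operatorname{Var}F_{i,k}\le r\sum_jp_j\le r/g$. Hence

$$
\mathbb E|F_{i,k}-\mathbb EF_{i,k}|\le\min\{\sqrt{r/g},\,2\lambda^{4k}\}\le2(r/g)^{1/4}\lambda^{2k}.
$$

The same holds for $F'_{i,k}$. Summing proves the second inequality. ∎

Below, $\sum^{\rm pl}$ runs over the sites $(v,i,t-k)$ with a platform mark and $0\le k\le t-2$. For such a site, $N=N^k_{v,i}$ and $\chi$ is its value. We use the decomposition

$$
\textstyle\sum^{\rm pl}\phi_r(N)\chi=\sum_i\sum_{k\le t-2}c_i(t-1-k)F_{i,k}+Z_r. \tag{5}
$$

Given all marks, $Z_r$ is a sum of martingale differences. Moreover, $c(t-1-k)$, the mark at $(v,i,t-k)$, and $N^k_{v,i}$ are independent, since they depend on disjoint sets of times. Therefore

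$$
\mathbb EZ_r^2\le\sum_{k\le t-2}\mathbb E|c(t-1-k)|\sum_v\beta_v\mathbb E\phi_r(N^k_{v,i})^2. \tag{6}
$$

In a disagreement chain, $|\eta(t)|/n=I+\sum^{\rm pl}N\chi$, where $I$ comes from the initial state and the platform marks at time $1$. It satisfies

$$
\mathbb EI\le u^\top G^td(0)+b_{t-1}(\infty)\Delta(0)\le\lambda^{2t}\Phi(0)=g\lambda^t\omega_t/8. \tag{7}
$$

#### A.3 Probability of a long contraction

**Lemma 3.** *Let $C_1$ be a sufficiently large absolute constant and $\zeta=\exp(-4C_1\ell^2/g)$. There is an integer $T\ge\zeta^{-3}$, depending only on $m$ and $g$, such that $\mathbb P(\sigma>T)\ge\zeta$.*

*Proof.* Constants denoted by $C$ do not depend on $C_1$.

*(A threshold for every time.)* Take $r=\infty$ and put

$$
L=\sum_{k\le t-2}(1-\epsilon_{t-1-k})b_k+\frac g3\sum_{k<t}p_k .
$$

For $k\le t-2$ we have $\epsilon_{t-1-k}=\omega_t\lambda^{-k-1}(1-\epsilon_{t-1-k})$. By Lemma 2 and (7), the mean of $|\eta(t)|/n$ in a disagreement chain is at most $\omega_t(L+g/8)$. In the agreement chain it is at least $L+2g/3$. Since $|\eta|/n\le m$, it follows that $L+2g/3\le m$.

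Choose $\vartheta_t=L+3g/8$. Apply Markov's inequality to $|\eta(t)|/n$ in a disagreement chain and to $m-|\eta(t)|/n$ in the agreement chain. This gives

$$
1-\pi_t\ge g/(4m)=e^{-\ell}. \tag{8}
$$

*(A threshold for a long block.)* Let $t_0\ge C_1\ell/g$ be an integer and let $\rho=\lambda^{t_0/4}\le e^{-C_1\ell/20}$. Consider the block $\mathcal J$ of $\lceil\rho^{-1/8}\rceil$ consecutive times starting at $t_0$. Since $\omega_0\le e^{3\ell}$, we have $\omega_t\le\rho^2$ and $\lambda^t\le\rho^4$ for $t\ge t_0$. We claim that thresholds can be chosen so that

$$
\sum_{t\in\mathcal J}\pi_t\le C\ell/g. \tag{9}
$$

If $n\rho<1$, choose $\vartheta_t=0$. The mean bound above gives $\pi_t\le nm\omega_t\le m\rho$, and (9) follows.

Suppose now that $n\rho\ge1$, so that $p_0(\rho)\ge1/2$. Define $B(r)=\sum_{k\ge0}\lambda^{-k-1}b_k(r)$. This function is nondecreasing and concave, and $0\le B\le4/3$ by Lemma 2 and (4). Since $\partial_r\phi_r=\phi_r^2/r^2$,

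$$
r^2B'(r)=\sum_{k\ge0}\lambda^{-k-1}\sum_v\beta_v\mathbb E\phi_r(N^k_{v,i})^2. \tag{10}
$$

Choose $\vartheta_t=B(\rho)+g/4$.

In the agreement chain, replace every mass $N$ by the smaller mass $\phi_\rho(N)$. By (5), Lemma 2, and (4),

$$
\begin{aligned}
|\eta(t)|/n&\ge\sum_{k\le t-2}(1-\epsilon_{t-1-k})b_k(\rho)+g\sum_{k<t}p_k(\rho)-\mathcal E_\rho-|Z_\rho|\\
&\ge B(\rho)+g/3-5\lambda^t/g-2\omega_t-\mathcal E_\rho-|Z_\rho|\\
&\ge\vartheta_t+g/20-\mathcal E_\rho-|Z_\rho|.
\end{aligned}
$$

By (6), $\mathbb EZ_\rho^2\le m\rho$. The target is therefore missed with probability at most $Cm\rho^{1/4}g^{-3}$.

For a disagreement chain, let $\mu(r)=B(\rho)-B(r)+g/8$. On $(0,\rho]$ this function is nonincreasing, with values in $[g/8,2]$. Let $r_t\in(0,\rho)$ be the unique solution of

$$
2r_t=\omega_t\,\mu(r_t).
$$

Write $r=r_t$ and $R=\sum^{\rm pl}(N-\phi_r(N))\chi$. By (5),

$$
|\eta(t)|/n\le I+\omega_t\big(B(r)+\mathcal E_r\big)+Z_r+R.
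$$

The target is thus met if $I\le g\omega_t/16$, $\mathcal E_r\le g/16$, $Z_r\le r$, and $R\le r$. By (7) and Lemma 2, the first two conditions fail with probability at most $Cm\rho^{1/4}g^{-3}$. By (6) and (10), the third fails with probability at most $\omega_tB'(r)$. For the fourth, the inequality $\min\{1,(x-\phi_r(x))/r\}\le4\phi_r(x)^2/r^2$ gives

$$
\mathbb P(R>r)\le\mathbb E\textstyle\sum^{\rm pl}\min\{1,(N-\phi_r(N))/r\}\chi\le4\omega_tB'(r).
$$

Setting $x_t=r_tB'(r_t)/\mu(r_t)=\omega_tB'(r_t)/2$, we obtain

$$
\pi_t\le\min\{1,10x_t\}+Cm\rho^{1/4}g^{-3}. \tag{11}
$$

We now sum over scales. The sequence $r_t$ decreases. Let $y_t=\mu(r_{t+1})/\mu(r_t)$, so that $r_{t+1}=\lambda y_tr_t$. Concavity gives $\mu(r_{t+1})-\mu(r_t)\ge B'(r_t)(r_t-r_{t+1})$, that is, $y_t-1\ge x_t(1-\lambda y_t)$. Hence

$$
\log y_t\ge1-\frac1{y_t}\ge(1-\lambda)\frac{x_t}{1+x_t}\ge\frac g{55}\min\{1,10x_t\}.
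$$

The sum of the $\log y_t$ telescopes and is at most $\log(16/g)$. The last term of (11) sums over $\mathcal J$ to at most $Cm\rho^{1/8}g^{-3}\le1$. This proves (9).

*(Combining the thresholds.)* Within a block, keep the block threshold when its value of $\pi_t$ is at most $1/2$, and otherwise use (8). Then $\sum_{t\in\mathcal J}-\log(1-\pi_t)$ is at most $2\ell$ times the bound in (9).

Use (8) before time $\lceil C_1\ell/g\rceil$, and then use two consecutive blocks. Let $T$ be the last time of the second block. Lemma 1 gives $\mathbb P(\sigma>T)\ge\exp(-(3C_1+C)\ell^2/g)\ge\zeta$. The first block has length at least $e^{C_1\ell/160}$, so the second has length at least $\exp(ge^{C_1\ell/160}/160)$. Since $1/g\le e^\ell$, this exceeds $\zeta^{-3}$ for large $C_1$. ∎

#### A.4 Restarting after a failure

**Lemma 4.** *For every $t\ge0$, $\ \mathbb E[\Phi(t);\sigma\ge t]\le Cg^{-2}\lambda^t\Phi(0)$.*

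*Proof.* Let $f(t)=\mathbb E[d(t);\sigma\ge t]$. Then $f(t+1)\le Gf(t)+2\omega_t(\beta_v)_v$. Since $\alpha_v+\beta_v\le\lambda$, induction gives $f(t)\le G^td(0)+2\omega_t\mathbf 1$. Thus $h^\top f(t)\le C\omega_t/g$ and $u^\top f(t)\le3\omega_t$.

For $t\ge1$, let $J_{v,i}$ count the pairs $(w,j)\ne(v,i)$ with $U_w^{(j)}(t)\le\gamma_wq^{(j)}$. Both copies equal one at these pairs, so (3) gives

$$
\Delta(t)\le\sum_{v,i}\frac{|Y_v^{(i)}(t)-Y_v'^{(i)}(t)|}{1+J_{v,i}}.
$$

Each $J=J_{v,i}$ is independent of its numerator and the past, and $\mathbb EJ\ge ng-1$. Also,

$$
\mathbb E\frac1{1+J}=\int_0^1\mathbb Ex^J\,dx\le\int_0^1e^{-(1-x)\mathbb EJ}dx\le\min\Big\{1,\frac1{\mathbb EJ}\Big\}\le\frac2{ng}.
$$

The event $\{\sigma\ge t\}$ is determined at time $t-1$. Hence $\mathbb E[\Delta(t);\sigma\ge t]\le2u^\top f(t)/g\le6\omega_t/g$. ∎

Call the evolution up to $\tau=\min\{\sigma,T\}\ge1$ an *attempt*. Put $\Theta_t=\lambda^{-t/2}\Phi(t)/\Phi(0)$. By Lemma 4, for some $M=Cg^{-3}\ge e$,

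$$
\mathbb E\max_{t\le\tau}\Theta_t\le M,\qquad\mathbb E[\Theta_\tau;\sigma>T]\le M\lambda^{T/2}.
$$

Let $a=\zeta/(8\log M)$. Apply Hölder's inequality separately on $\{\sigma\le T\}$ and $\{\sigma>T\}$. For large $C_1$, Lemma 3 gives

$$
\mathbb E\Theta_\tau^a\le M^a\big((1-\zeta)^{1/2}+\lambda^{aT/2}\big)\le e^{\zeta/8}(1-\zeta/4)\le e^{-\zeta/8}.
$$

At time $\tau$ start a new attempt from the current pair of states, unless they coincide, and continue in this way. The estimates hold for every initial pair. By the strong Markov property, $\Lambda=\sup_t\lambda^{-t/2}\Phi(t)$ satisfies

$$
\mathbb E\Lambda^a\le(M\Phi(0))^a\sum_{j\ge0}e^{-j\zeta/8}\le C/\zeta .
$$

For $A\ge2$ we have $\min\{1,Ae^{-x}\}\le2e^{-x\log2/\log A}$. Markov's inequality therefore gives $\mathbb P(\Lambda>e^{gs/10})\le2e^{-\zeta^2s}$ for large $C_1$. Since $D(t)\le\Lambda e^{-gt/10}$, Theorem 1 follows with $K=\zeta^{-2}$. ∎

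### B. Proof of Corollary 1

Start $Y'$ from $\nu$ and take $s=K\log(2/\varepsilon)$. The copies coincide when $D(t)<1/n$, so the coupling inequality gives the first claim.

Let $f=\Pi^{(i)}-\mathbb E_\nu\Pi^{(i)}$. Taking $s=t/2$ shows that $|\mathbb E_zf(Y(t))|\le e^{-gt/20}+2e^{-t/(2K)}$ for every state $z$. These bounds sum to at most $30K$, since $K\ge1/g$. By the Markov property and $|f|\le1$, the bound at time $t$ also applies to $|\mathbb Ef(Y(t'))f(Y(t'+t))|$. Expanding the square proves the second claim. ∎

### C. Proof of Theorem 2

Write $q_k=q^{(k)}$ and $\kappa=\varepsilon a^2$. We choose $\varepsilon$ small, then $a$ small, and finally $\beta\le a^3$ small. Constants $C$ and $O(\cdot)$ depend only on $m$ and $q$, unless a subscript says otherwise. The notation $o(1)$ refers to $\beta\to0$, uniformly in $n\ge\beta^{-6}$ and in the initial state.

#### C.1 Reduction to the attention shares of the public

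Let $H(t)=Y_o(t)\in\{0,1\}^m$. For $t\ge1$, let $\xi(t)$ be the common attention vector of the public. The engagement averages of the two groups, together with $H$, form a Markov chain.

Modify this chain by replacing a group average by its conditional mean whenever they differ by more than $\beta^2$ in some coordinate. By Hoeffding's inequality, this happens with probability at most $4m\exp(-a\beta^{-2}/2)$ per step. The two chains therefore agree up to time $e^{1/\beta}$ with probability $1-o(1)$, and we work with the modified one. Given its past $\mathcal F_{t-1}$, the $H_k(t)$ are still independent Bernoulli variables with parameters $\xi_k(t)$.

We have $|\xi(t+1)|=\alpha|\xi(t)|+\beta+\gamma Q+O(\beta^2)$. Thus $\big||\xi(t)|-1\big|\le a$ for all $t\ge\beta^{-2}$, and for all $t\ge1$ if the initial state is a monopoly state. We consider only such times. Put

$$
\hat\Pi(t)=\frac{\xi(t)+aH(t-1)}{|\xi(t)|+a|H(t-1)|},\qquad\hat\xi(t)=\alpha\xi(t)+\beta\hat\Pi(t)+\gamma q,\qquad x(t)=\frac{\hat\xi(t)}{|\hat\xi(t)|}.
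$$

These quantities are $\mathcal F_{t-1}$-measurable. We have $\Pi(t)=\hat\Pi(t)+O(\beta)$, so $\xi(t+1)=\hat\xi(t)+O(\beta^2)$. Also $\xi(t)=\hat\xi(t)+O(\beta)$ and

$$
\Pi(t)=x(t)+O(a). \tag{12}
$$

With $x=x(t)$, $H=H(t)$, and $s=|\hat\xi(t)|=1+O(a)$, it follows that

$$
x(t+1)=x+\beta\,\Xi+O(\beta^2),\qquad\Xi=\frac1s\Big(\frac{a(H-|H|x)}{s+a|H|}+\varepsilon a^2(q-Qx)\Big).
$$

Let $e_k$ be the coordinate vectors and $v_k=x_k(1-x_k)$. The vector $H-|H|x=\sum_kH_k(e_k-x)$ has conditional mean $O(\beta)$. Expanding the denominator gives

$$
\begin{aligned}
\mathbb E[\Xi\mid\mathcal F_{t-1}]&=a^2\sum_k(\varepsilon q_k-v_k)(e_k-x)+O(a^3),\\
\mathbb E[\Xi\Xi^\top\mid\mathcal F_{t-1}]&=a^2\sum_kv_k(e_k-x)(e_k-x)^\top+O(a^3).
\end{aligned} \tag{13}
$$

For a function $f$ with Lipschitz gradient, write $f_k=\nabla f(x)\cdot(e_k-x)$ and

$$
\mathcal H_0f=\sum_kv_k\big(\tfrac12f_k^2-f_k\big),\qquad\mathcal Hf=\mathcal H_0f+\varepsilon\sum_kq_kf_k .
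$$

Since $\Xi=O(a)$, (13) yields

$$
\log\mathbb E\big[e^{(f(x(t+1))-f(x(t)))/\beta}\,\big|\,\mathcal F_{t-1}\big]=a^2\mathcal Hf(x(t))+O_f(a^3). \tag{14}
$$

#### C.2 Cost of displacing a leader

Fix a channel $i$. Let $y=1-x_i$, $q_i^*=\max_{k\ne i}q_k$, and $L=\varepsilon\log(1/\varepsilon)$. Set $h(y)=y^2+(1-y)^2$ and $\Psi(y)=-\log h(y)$, so that $\Psi'=2(1-2y)/h$ and $\Psi(1/2)=\log2$.

**Lemma 5.** *For every sufficiently large constant $A$ and all small $\varepsilon$, the following facts hold.*

*(a) On $\mathcal D=\{A\varepsilon\le y\le\frac12-A\varepsilon\}$, the function $f=\Psi(y)-A\varepsilon\log y$ is strictly increasing in $y$, and $\mathcal Hf<0$.*

*(b) There is a function $\tilde f$ with Lipschitz gradient such that $\mathcal H\tilde f<0$ on $\{A\varepsilon\le y\le\frac14\}$. It satisfies $\tilde f\le C_A\varepsilon$ when $y=A\varepsilon$, and $\tilde f\ge\Psi(\frac14)-2q_i^*L-C_A\varepsilon$ when $y=\frac14$.*

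*Proof.* Let $\Sigma=y^2-\sum_{k\ne i}x_k^2\ge0$. A function $\varphi$ of $y$ with derivative $p$ has $\varphi_i=-py$ and $\varphi_k=p(1-y)$ for $k\ne i$. Since $\sum_{k\ne i}v_k=y(1-y)+\Sigma$,

$$
\mathcal H_0\varphi=\tfrac12y(1-y)h\,p\,(p-\Psi')+\tfrac12\Sigma\,p(1-y)\big(p(1-y)-2\big). \tag{15}
$$

Note also that $2-(1-y)\Psi'=2y/h$.

(a) On $\mathcal D$, $p=\Psi'-A\varepsilon/y$ lies in $(0,\Psi')$. The second term of (15) is then nonpositive, and $\mathcal Hf\le p\varepsilon(Q-A/8)<0$.

(b) Let $A\varepsilon\le y\le1/4$ and $F=y\Sigma$. By (15), $\mathcal H_0\Psi\le-\frac34F$. As a function of $(x_k)_{k\ne i}$, $F$ is a homogeneous cubic with nonnegative coefficients. Euler's identity gives $\sum_kx_k|F_k|\le6F$. Hence $V=\Psi+c_0F$ satisfies $\mathcal H_0V\le0$ for a small constant $c_0>0$. Moreover, $V_i=O(y)$, while $V_k=2+O(y)$ and $V_k\ge1$ for $k\ne i$. It follows that

$$
\mathcal H_0\big((1-A\varepsilon)V\big)\le-\tfrac12A\varepsilon(1-A\varepsilon)\sum_kv_kV_k^2\le-A\varepsilon y/4 .
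$$

For $k\ne i$ let $w_k(z)=\min\{1,\varepsilon q_k/z\}$, and define

$$
\tilde f=(1-A\varepsilon)V-2\sum_{k\ne i}\int_0^{x_k}w_k(z)\,dz .
$$

Write $p_k=(1-A\varepsilon)V_k$ and $w_k=w_k(x_k)$, with $w_i=0$. Since $x_kw_k\le\varepsilon$, we have $\tilde f_k=p_k-2w_k+O(\varepsilon)$.

We compare $\mathcal H\tilde f$ with $\mathcal H_0((1-A\varepsilon)V)$. The $O(\varepsilon)$ corrections contribute $O(\varepsilon y)$ to the difference, and so does the term $\varepsilon q_ip_i$. Each $k\ne i$ has $p_k=2+O(y)$ and contributes

$$
2v_kw_k(w_k+1-p_k)+\varepsilon q_k(p_k-2w_k)=2(1-w_k)(\varepsilon q_k-x_kw_k)+O(\varepsilon y).
$$

The product on the right vanishes by the definition of $w_k$. The error constants do not depend on $A$, because $A\varepsilon\le y$. Thus $\mathcal H\tilde f\le(C-A/4)\varepsilon y<0$.

The bound at $y=A\varepsilon$ follows from $V=O(y)$. At $y=1/4$, let $x_j$ be the largest coordinate with $j\ne i$. Then $F\ge\sum_{k\ne i,j}x_k/(8m)$. The integral for $j$ is at most $q_i^*L+C\varepsilon$, and the integral for any other $k$ is at most $2\sqrt{\varepsilon x_k}$. Since $c_0x_k/(8m)-4\sqrt{\varepsilon x_k}\ge-C\varepsilon$, the last bound follows. ∎

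Fix such an $A$ with $A>5m^3$. Choose $b=2q_i^*L+C\varepsilon$ so that $f-b<\tilde f$ on $\{y=1/4\}$. Define $W=\min\{\tilde f,f-b\}$ for $y\le1/4$, and $W=f-b$ for $y\ge1/4$. From the inner boundary $\{y=A\varepsilon\}$ of $\mathcal D$ to its outer boundary, $W$ increases by at least

$$
\Gamma_i=\log2-2q_i^*L-C\varepsilon .
$$

At each point of $\mathcal D$, $W$ equals one of the two functions, which has $\mathcal H<0$ there and bounds $W$ from above in a neighborhood of fixed size. By (14) and compactness, for small $a$ there is $\iota>0$, independent of $\beta$, such that $e^{W(x(t))/\beta}$ and $e^{f(x(t))/\beta+\iota t}$ are supermartingales while $x(t)\in\mathcal D$.

Steps have size $O(\beta)$. Consider an excursion that enters $\mathcal D$ through its inner boundary at time $t'$. By the first supermartingale, it exits through the outer boundary with probability $O_\varepsilon(e^{-\Gamma_i/\beta})$. By the second, it stays in $\mathcal D$ until time $t$ and has $y(t)\ge\delta/2$ with probability $o(1)e^{-\iota(t-t')}$, provided $A\varepsilon<\delta/2$. Summing over $t'$ gives

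$$
\mathbb P\big(y(t)\ge\delta/2,\ \text{and }y(t')<A\varepsilon\text{ for some }t'\le t\big)\le O_\varepsilon\big(te^{-\Gamma_i/\beta}\big)+o(1). \tag{16}
$$

If $Y(0)=z^{\star,i}$, then $y(1)=O(\beta)<A\varepsilon$. For small $\varepsilon$ we have $\Gamma_i>\log(2-\delta)$. Part (i) follows from (16) and (12).

#### C.3 Cost of reaching the best channel

Consider the controlled equation on the probability simplex

$$
\dot x=\sum_k\big(v_k(p_k-1)+\varepsilon q_k\big)(e_k-x),\qquad\text{with cost }\ \frac12\int\sum_kv_kp_k^2 . \tag{17}
$$

**Lemma 6.** *From every starting point, a control bounded by $5$ steers (17) to $\{1-x_1\le4m^3\varepsilon\}$ in time $O_\varepsilon(1)$, with cost at most $\log2-2q_1L+C\varepsilon$. The control consists of at most three pieces, each $O_\varepsilon(1)$-Lipschitz in time.*

*Proof. (Settling.)* Let $x_j$ be a largest coordinate. Take $p_j=\varepsilon^{2/3}$ and all other controls zero. While $x_j$ is largest, the ratios $R_k=x_k/x_j$, $k\ne j$, satisfy

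$$
\dot R_k=R_k\Big(x_k-x_j-(1-x_j)p_j-\frac{\varepsilon q_j}{x_j}\Big)+\frac{\varepsilon q_k}{x_j}\le-\frac{R_k}m\big(1-R_k+\varepsilon^{2/3}R_k\big)+m\varepsilon .
$$

For $R_k\in[4m^2\varepsilon,1]$, the term $m\varepsilon$ is at most half the negative term in absolute value. Thus $x_j$ remains largest, and all $R_k\le4m^2\varepsilon$ after time $C\log(1/\varepsilon)$. The cost is at most $C\varepsilon^{4/3}\log(1/\varepsilon)\le\varepsilon$. If $j=1$, we are done.

*(Crossing.)* Otherwise let $r=x_1/(x_1+x_j)$, and set

$$
d(r)=1-2r-\frac{\varepsilon q_1}r,\qquad\psi(r)=\frac{2(d(r)^++C_2\varepsilon)}{h(r)},
$$

where $C_2$ is a large constant. Until $r=1/2$, take $p_1=(1-r)\psi$, $p_j=-r\psi$, and all other controls zero. Then

$$
v_1p_1+v_jp_j=\psi\,\frac{x_1x_j(x_j-x_1)}{x_1+x_j}\ge0 .
$$

Hence $\dot x_k\le x_k(x_k-1/m)+\varepsilon$ for $k\ne1,j$, and these coordinates remain at most $4m^2\varepsilon$. So $x_1=r(1-O(\varepsilon))\le r$ and $x_j=1-r+O(\varepsilon)$. Substituting in (17), and taking $C_2$ large,

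$$
\dot r\ge r(1-r)\big(h\psi-d-C\varepsilon\big)\ge r(1-r)\big(|d|+C_2\varepsilon\big).
$$

The right side is at least a constant times $\varepsilon^2$, so $r$ reaches $1/2$ in time $O_\varepsilon(1)$.

The cost per unit time is at most $\frac12(1+C\varepsilon)r(1-r)h\psi^2$. Dividing by $\dot r$ bounds the total cost by $(1+C\varepsilon)\int_0^{1/2}\psi\,dr$. Since $d\ge0$ on $[2\varepsilon,1/4]$ and $h\le1$,

$$
\int_0^{1/2}\psi\,dr\le\int_0^{1/2}\Psi'\,dr-2\int_{2\varepsilon}^{1/4}\frac{\varepsilon q_1}r\,dr+C\varepsilon\le\log2-2q_1L+C\varepsilon .
$$

At $r=1/2$, $x_1$ is a largest coordinate. We finish by settling with $j=1$. ∎

Starting from the current value of $x$, take this control as a function of time, with one time unit corresponding to $1/(a^2\beta)$ steps. Define $\tilde{\mathbb P}$ by changing the parameter of $H_k$ from $\xi_k$ to $\xi_k+a\xi_k(1-\xi_k)p_k$. The conditional law of the group averages, given $H$ and the past, is unchanged.

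Under $\tilde{\mathbb P}$, the expansion leading to (13) shows that the conditional mean of $\Xi$ is $a^2$ times the right side of (17), up to $O(a^3)$. By the Doob and Gronwall inequalities, the chain stays within $O_\varepsilon(a)$ of the controlled path with $\tilde{\mathbb P}$-probability $1-o(1)$. The relative entropy per step is $\frac12a^2\sum_kv_kp_k^2+O(a^3)$. In total it is at most $(\text{cost}+O_\varepsilon(a)+o(1))/\beta$.

Take $a$ small and apply the entropy inequality. From any state at a time $t\ge\beta^{-2}$, the chain reaches $\{1-x_1<A\varepsilon\}$ within $O_{\varepsilon,a}(1/\beta)$ steps with probability at least $e^{-\Gamma^+/\beta}$, where

$$
\Gamma^+=\log2-2q_1L+C\varepsilon .
$$

Since $q_1>q_1^*$ and $L/\varepsilon\to\infty$, we have $0<\Gamma^+<\Gamma_1<\log2$ for small $\varepsilon$. Choose $\Gamma\in(\Gamma^+,\Gamma_1)$ and $T=\lceil e^{\Gamma/\beta}\rceil$. By repeated trials, the chain visits $\{1-x_1<A\varepsilon\}$ between times $\beta^{-2}$ and $T$ with probability $1-o(1)$. Then (16) and (12) give $\mathbb P(\Pi^{(1)}(T)\ge1-\delta)=1-o(1)$, uniformly in the initial state.

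The same holds for the original chain, and the Markov property extends it to every $t\ge T$. Since $T\le2^{1/\beta}$ for small $\beta$, this proves part (ii). ∎

### D. Proof of Corollary 2

The upper bound follows from Corollary 1.

For the exponential lower bound, apply Theorem 2(i) with $\delta=1/20$ and $\beta=\gamma/\kappa$. The laws started from $z^{\star,1}$ and $z^{\star,2}$ are at total variation distance at least $9/10$ until time $(2-\delta)^{\kappa/\gamma}$. Hence $\tau^\star(n,\gamma)\ge e^{c/\gamma}$.

For the logarithmic lower bound, take $P=I$, $\beta_v=0$, and $\gamma_v=\gamma$. Compare the all-ones and all-zeros initial states. The fractions of users engaged with channel $1$ have variances at most $1/(4n)$, and their means differ by $(1-\gamma)^t$. By Chebyshev's inequality, the two laws are at distance at least $7/8$ while $(1-\gamma)^t\ge4/\sqrt n$. Hence $\tau^\star(n,\gamma)\ge c\gamma^{-1}\log n$. Averaging the two lower bounds completes the proof. ∎
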